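\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\mathrm{diff}}
\newcommand{\op}{\mathrm{op}}

\title{Limiting distributions of graph-based test statistics\\ in every dimension and every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based two-sample tests are designed for high dimensions and general distances. Their null approximations rest on conditions on the similarity graph that have been verified mainly in low dimensions, where there are no hubs. We bound the hubs under an arbitrary norm. For Gaussian data with any covariance, the $L^r$ norm of a degree in the $K$-nearest neighbor graph on $N$ points is at most $N(K/N)^{3/(r+2)}$, up to logarithmic factors. The high-dimensional Euclidean distance attains this exponent. The proof rests on a new hypercontractive inequality for translates of a symmetric convex body. We deduce that the weighted edge-count statistic on the $K$-nearest neighbor graph or the $K$-MST is within $C(K/N)^c$ of the standard normal, with constants independent of the dimension, the covariance and the norm. This also holds for all well-conditioned log-concave distributions. Finally, we establish the $\chi^2_2$ limit of the generalized edge-count statistic for high-dimensional Gaussian data, including cases where the existing sufficient conditions fail.
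\end{abstract}

\section{Introduction}

Suppose that two independent samples, of sizes $m$ and $n$, are drawn from distributions $F_X$ and $F_Y$, and that we wish to test $H_0:F_X=F_Y$. A graph-based test joins similar observations in the pooled sample and counts the edges inside each sample. Only a distance is required. One can therefore use the $\ell_1$ or $\ell_\infty$ norm for long vectors, the operator or cut norm for matrices, and the supremum norm for curves.

The theory behind the usual $p$-values is narrower. Limit theorems for these tests assume that the graph has no excessively large degrees. In high dimensions, however, some observations are near neighbors of very many others (Newman, Rinott and Tversky, 1983; Radovanovi\'c, Nanopoulos and Ivanovi\'c, 2010). We ask how large these \emph{hubs} can be, and whether some choice of dimension, covariance or norm lets them invalidate the tests.

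\subsection{The graphs and the test statistics}

Let $N=m+n\ge4$ and $1\le K\le N-1$. The $K$-nearest neighbor graph ($K$-NNG) joins each observation to its $K$ nearest neighbors by undirected edges. The $K$-MST is the union of $K$ successive minimum spanning trees, each using only edges left over by its predecessors. If the remaining graph is disconnected, its minimum spanning forest is used. Each round takes the shortest remaining edge at every node, so the $K$-MST contains the $K$-NNG.

We follow the notation of Zhu and Chen (2024). The graph $G$ has $|G|$ edges, node $i$ has degree $|G_i|$, and
\[
\tilde d_i=|G_i|-2|G|/N,\qquad V_G=\sum_i\tilde d_i^{\,2}.
\]
Both graphs satisfy $NK/2\le|G|\le NK$. With $R_1,R_2$ the two within-sample edge counts, put
\[
R_w=\frac{n-1}{N-2}R_1+\frac{m-1}{N-2}R_2,\qquad R_\df=R_1-R_2 .
\]
Let $Z_o,Z_w,Z_\df$ be $R_1+R_2,R_w,R_\df$ standardized under the permutation null distribution. A statistic with variance zero is set to zero. The original edge-count test uses $Z_o$ (Friedman and Rafsky, 1979), the weighted test uses $Z_w$ (Chen, Chen and Su, 2018), and the generalized test uses $S=Z_w^2+Z_\df^2$ (Chen and Friedman, 2017). The max-type test (Chu and Chen, 2019) is another function of $(Z_w,Z_\df)$.

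\subsection{What existing theorems leave open}

Zhu and Chen (2024) introduced the following conditions, in which $N_{sq}$ counts four-cycles and $j\sim i$ denotes adjacency.
\begin{itemize}
\item[\textbf{C.1}] $\sum_i|G_i|^2=o(|G|^{3/2})$ and $N_{sq}=o(|G|^2)$.
\item[\textbf{C.2}] $\sum_i|\tilde d_i|^3=o(V_G^{3/2})$, $\sum_i\tilde d_i^{\,3}=o(V_G\sqrt{|G|})$ and $\sum_i\sum_{j,k\sim i,\ j\ne k}\tilde d_j\tilde d_k=o(|G|V_G)$.
\item[\textbf{C.3}] $V_G>0$ and $\max_i\tilde d_i^{\,2}=o(V_G)$.
\end{itemize}
They proved that $Z_w$ is asymptotically normal under C.1, that $Z_\df$ is so under C.3, and that $S$ tends to $\chi^2_2$ under C.1 and C.2. They pointed out that applying these results beyond fixed dimensions requires the degree distributions of the $K$-MST and the $K$-NNG, and left that problem open.

\begin{table}[h]
\centering\small
\caption{Settings in which a null limit is obtained from assumptions on the data.}\label{tab}
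\begin{tabular}{lll}
\hline
&Graph&Data\\ \hline
Henze (1988)&$K$-NNG, $K$ fixed&fixed dimension $d$\\
Kanekar (2025)&directed $K$-NNG, $K=o(N)$&fixed $d$, Poissonized\\
Athreya et al.\ (2026)&$K$-NNG, $K=o(N)$ if balanced&fixed $d$, Poissonized\\
Chen (2026)&directed $1$-NNG&$N(0,I_d)$, Euclidean, $d<0.45\log N$\\ \hline
Theorem \ref{thm:w} ($Z_w$)&$K$-NNG, $K$-MST, $K=o(N)$&class $\mathcal P_L$, any $d$, any norm\\
Theorem \ref{thm:get} ($S$)&$K$-NNG, $K=o(N)$&Gaussian of high rank, Euclidean\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} summarizes related results. The usual tool is a packing bound on the degrees, which is exponential in $d$ and says nothing once $d\gg\log N$. For the Euclidean $1$-NNG on isotropic Gaussian data with $d\asymp\log N$, Chen (2026) also finds the exponent of the second moment of the degrees. Angiulli (2018) studies Euclidean hubs in the limit of large dimension. H\"ormann and Strenger (2024) show that degrees can grow polynomially for functional data, and verify their own degree condition when the covariance eigenvalues decay exponentially. These calculations use the fact that a squared Euclidean distance is a sum over coordinates. A general norm has no such structure.

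\subsection{Contribution of this paper}

We determine the worst-case exponent of every degree moment of the $K$-NNG over all Gaussian distributions and all norms, for any dimension with $\log d=N^{o(1)}$. For bounded $K$, the largest hub has degree at most $N^{\sqrt3-1+o(1)}$, and this is attained. The worst-case order of $\sum_i|G_i|^2$ turns out to be $|G|^{3/2}$, exactly the threshold in C.1.

We then prove a second degree bound, with a smaller exponent but no dependence on the dimension. It covers the $K$-MST and a nonparametric class of distributions. For that class it removes every condition on the graph from the weighted test, and from the balanced Friedman--Rafsky test, throughout the range $K=o(N)$.

Section \ref{sec:main} states the results and Section \ref{sec:disc} discusses their sharpness. The degree bounds are proved in Section \ref{sec:deg} and the limit theorems in Section \ref{sec:lim}.

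\section{Asymptotic distributions in arbitrary dimensions and norms}\label{sec:main}

For $L\ge1$, let $\mathcal P_L$ consist of all invertible affine images of probability densities $e^{-V}$ on $\R^d$, $d\ge1$, with $V\in C^2$ and
\[
I_d\preceq\nabla^2V\preceq L\,I_d .
\]
The class $\mathcal P_1$ is the class of nondegenerate Gaussian distributions. For $L>1$, neither symmetry nor independence of coordinates is assumed. The covariance is unrestricted for every $L$.

Unless stated otherwise, the $N$ observations are i.i.d.\ from $\mu\in\mathcal P_L$, and the graph is built from an \emph{arbitrary} norm $\|\cdot\|$ on $\R^d$. The interpoint distances are almost surely distinct. The Euclidean norm is written $|\cdot|$. We fix $\tau>0$ and assume $\tau\le m/N\le1-\tau$. In asymptotic statements, $d$, $\mu$, $K$ and the norm may all depend on $N$, while $L$ is fixed.

\subsection{Degrees}

\begin{theorem}\label{thm:deg}
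\begin{itemize}
\item[(a)] Let $\mu$ be Gaussian and let $G$ be the $K$-NNG. For each $r\ge1$ there is $C_r$, depending only on $r$, such that
\[
\big(\E|G_i|^r\big)^{1/r}\le C_r\,N\Big(\frac KN\Big)^{3/(r+2)}\log^3(dN).
\]
\item[(b)] Let $\mu\in\mathcal P_L$ and let $G$ be the $K$-NNG or the $K$-MST. There are $C,c>0$, depending only on $L$, such that
\[
\E\sum_i|G_i|^2\le C\,N^2K\Big(\frac KN\Big)^c .
\]
\end{itemize}
\end{theorem}

Take $r=\sqrt3+1$ in (a) and use $\E\max_i|G_i|^r\le N\E|G_1|^r$. If $K$ and $\log d$ are $N^{o(1)}$, then
\begin{equation}\label{eq:max}
\max_i|G_i|\le N^{\sqrt3-1+o(1)}\quad\text{with probability tending to one.}
\end{equation}

\subsection{Weighted and original edge-count tests}

Let $\mathcal L_\PP$ denote the permutation distribution given the graph, and let $W_1,W_2$ be the Euclidean Wasserstein distances. Let $Z$ be a standard normal variable independent of everything else.

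\begin{theorem}\label{thm:w}
Let $\mu\in\mathcal P_L$ and let $G$ be the $K$-NNG or the $K$-MST. There are $C,c>0$, depending only on $L$ and $\tau$, such that
\[
\E\,W_1\big(\mathcal L_\PP(Z_w,Z_\df),\ \mathcal L_\PP(Z,Z_\df)\big)\le C(K/N)^c .
\]
In particular, $Z_w$ is asymptotically standard normal whenever $K=o(N)$, uniformly over the dimension, the distribution and the norm. The same holds for $Z_o$ when $m=n$, since then $Z_o=Z_w$.
\end{theorem}

\begin{remark}
Theorems \ref{thm:deg}(b) and \ref{thm:w} also hold for a Gaussian distribution on a separable Banach space, provided the interpoint distances are almost surely distinct. Such observations are almost sure limits of finite-dimensional Gaussian partial sums. The graph of the partial sums eventually equals $G$, and bounded convergence applies.
\end{remark}

\subsection{Generalized and max-type edge-count tests}

By Theorem \ref{thm:w}, $Z_w$ and $Z_\df$ are asymptotically independent even when $Z_\df$ is not normal. Hence both tests can be calibrated from the degree sequence alone. Let $c_i=\tilde d_i/\sqrt{V_G}$, with $c_i=0$ if $V_G=0$. Let $\xi_i'$ be independent standardized Bernoulli$(m/N)$ variables.

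\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:w}, let $K=o(N)$. Given the graph, the Kolmogorov distance between the laws of $S$ and $Z^2+(\sum_ic_i\xi_i')^2$ tends to zero in probability. Moreover:
\begin{itemize}
\item[(a)] If C.3 holds in probability, then $(Z_w,Z_\df)$ is asymptotically $N(0,I_2)$ and $S$ is asymptotically $\chi^2_2$.
\item[(b)] If $m=n$, the test that compares $S$ with the upper $\alpha$ quantile of $\chi^2_2$ has asymptotic size at most $3.18\,\alpha$, whether or not C.3 holds.
\end{itemize}
\end{corollary}

For Euclidean Gaussian data in high dimensions, the sharp exponent in Theorem \ref{thm:deg}(a) allows us to verify C.3 as well.

\begin{theorem}\label{thm:get}
Let $\mu$ be Gaussian with covariance $\Sigma$, let the norm be Euclidean, and assume
\begin{equation}\label{eq:hd}
K=o(N),\qquad \frac{\tr(\Sigma^2)}{\|\Sigma\|_\op^2\,\log(N/K)}\to\infty,\qquad \log d=N^{o(1)} .
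\end{equation}
For the $K$-NNG, C.3 holds in probability and $S$ is asymptotically $\chi^2_2$. The same is true for the $K$-MST if also $K\ge N^{1/3+\epsilon}$ for a fixed $\epsilon>0$.
\end{theorem}

\subsection{The inequality behind the results}

Let $B=-B$ be a convex body in $\R^d$, and define
\[
I_\lambda(y)=\int_{y+B}\frac{d\mu(x)}{\mu(x+B)^{\lambda}},\qquad 0\le\lambda\le1 .
\]
This is the mass of the centers $x$ whose ball $x+B$ contains $y$, with more weight given to balls of small probability. Write $\|\cdot\|_r$ for the norm of $L^r(\mu)$. Fubini's theorem gives $\|I_1\|_1=1$.

\begin{theorem}\label{thm:hyp}
\begin{itemize}
\item[(a)] If $\mu$ is Gaussian, then $\|I_{3/(r+2)}\|_r\le1$ for every $r\ge1$.
\item[(b)] There is $\lambda>1/2$, depending only on $L$, such that $\|I_\lambda\|_2\le1$ for every $\mu\in\mathcal P_L$.
\end{itemize}
\end{theorem}

For (a), we differentiate a norm along a curve of exponents, an idea due to Gross (1975). Here there is no semigroup. Its role is played by the fact that translating $x$ and $y$ together preserves $x-y\in B$. The sharp constant comes from the improved logarithmic Sobolev inequality of Fathi, Indrei and Ledoux (2016).

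\section{Discussion of the results}\label{sec:disc}

\subsection{Comparison with the existing conditions}

\begin{proposition}\label{prop:sharp}
In the setting of Theorem \ref{thm:get}, the $K$-NNG satisfies
\[
(\E|G_i|^r)^{1/r}\ge N(K/N)^{3/(r+2)+o(1)}\qquad\text{for each fixed }r\ge1 .
\]
If $K=N^{o(1)}$, then $\max_i|G_i|=N^{\sqrt3-1+o(1)}$ with probability tending to one.
\end{proposition}

The proof is in Section \ref{sec:hd}. Thus no exponent in Theorem \ref{thm:deg}(a) can be improved. With $r=2$, that theorem reads $\E\sum_i|G_i|^2\le C(NK)^{3/2}\log^6(dN)$. Gaussian data can therefore reach the exponent in the first part of C.1, but cannot exceed that threshold by more than logarithmic factors.

Condition C.2 fails in the simplest high-dimensional model. Take the $5$-NNG on $N(0,I_d)$ data with $d=N$. With probability tending to one,
\[
\sum_i\tilde d_i^{\,3}\ge N^{3(\sqrt3-1)-o(1)}\ge N^{2.19},\qquad V_G\sqrt{|G|}\le N^{2+o(1)} .
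\]
Theorem \ref{thm:get} shows that the $\chi^2_2$ limit holds nonetheless.

\subsection{Which assumptions are needed?}

\emph{Some assumption on $\mu$ is needed.} Consider multivariate $t$ observations $s_i\zeta_i$, where $\zeta_i\sim N(0,I_d)$ and the $s_i>0$ are random scales. For fixed $N$, we have $|s_i\zeta_i-s_j\zeta_j|^2/d\to s_i^2+s_j^2$ as $d\to\infty$. Let $d$ grow fast enough with $N$. With probability tending to one, the $2$-NNG and the $2$-MST then consist of all edges touching the two observations of smallest scale. On this graph, $Z_w$ takes at most three values.

\emph{The range $K=o(N)$ cannot be enlarged.} If $d=1$ and $K/N\to\kappa\in(0,1)$, then $Z_w$ on the $K$-NNG is not asymptotically normal. See Remark \ref{rem:dense}.

\emph{Condition C.3 cannot be dropped from Corollary \ref{cor}(a).} For $d=1$ the MST is a path, and $Z_\df$ depends only on the labels of its two ends.

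Several questions remain. We do not know whether the factor $\log d$ in Theorem \ref{thm:deg}(a) is needed, or whether that bound holds for the $K$-MST. Our proof of part (b) uses both bounds on $\nabla^2V$, so it does not cover uniform or exponential coordinates.

\section{Proofs of Theorems \ref{thm:hyp} and \ref{thm:deg}}\label{sec:deg}

Since the norm is arbitrary, an affine change of variables lets us assume $d\mu=e^{-V}dx$ with $I_d\preceq\nabla^2V\preceq LI_d$. In the Gaussian case we take $\mu=\gamma=N(0,I_d)$. Constants $C,c>0$ in this section depend only on $L$.

Write $H(\sigma|\omega)$ for relative entropy and $J(\sigma|\omega)=\int|\nabla\log(d\sigma/d\omega)|^2d\sigma$ for relative Fisher information. Call $\omega$ \emph{strongly log-concave} if its density is $e^{-|x|^2/2}$ times a log-concave function. We use the following standard facts about such $\omega$; see Villani (2009, Chapters 17, 21 and 22).
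\begin{itemize}
\item[\textbf{F.1}] $W_2(\sigma,\omega)^2\le2H(\sigma|\omega)\le J(\sigma|\omega)$.
\item[\textbf{F.2}] $\omega$ satisfies the Poincar\'e inequality with constant $1$. For $1$-Lipschitz $f$ and $z\ge0$, we have $\omega\{f\ge\int f\,d\omega+z\}\le e^{-z^2/2}$.
\item[\textbf{F.3}] If $\sigma_{1/2}$ is the law of the midpoint of a $W_2$-optimal coupling of $\sigma_0$ and $\sigma_1$, then
\[
H(\sigma_{1/2}|\omega)\le\tfrac12H(\sigma_0|\omega)+\tfrac12H(\sigma_1|\omega)-\tfrac18W_2(\sigma_0,\sigma_1)^2 .
\]
\end{itemize}
We also use a special case of Theorem 1 of Fathi, Indrei and Ledoux (2016).
\begin{itemize}
\item[\textbf{F.4}] If $\sigma$ has mean zero and satisfies the Poincar\'e inequality with constant $1$, then $4H(\sigma|\gamma)\le J(\sigma|\gamma)$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:hyp}}

Put $\psi(x)=-\log\mu(x+B)$, and let $\mu_x$ be $\mu$ conditioned on $x+B$. Differentiating $e^{-\psi(x)}=\int_Be^{-V(x+w)}dw$ gives
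\[
\nabla\psi(x)=\int\nabla V\,d\mu_x,\qquad \nabla^2\psi(x)=\int\nabla^2V\,d\mu_x-\operatorname{Cov}_{\mu_x}(\nabla V).
\]
By Pr\'ekopa's theorem, $\psi$ is convex. Hence
\begin{equation}\label{eq:hess}
0\preceq\nabla^2\psi\preceq LI_d .
\end{equation}

Cover $y+B$ by at most $5^d$ translates of $B/2$. Each translate is contained in $x+B$ for every one of its points $x$, so it contributes at most $1$ to $I_1(y)$. Thus $I_\lambda\le I_1\le5^d$. Also, $\psi$ and $|\log I_\lambda|$ grow at most quadratically, and their gradients grow at most linearly. These bounds make all quantities below finite and justify differentiation under the integral sign.

For $\lambda\in[0,1]$ and $r\ge1$, define an auxiliary pair $(X,Y)$. The law $\nu$ of $Y$ is proportional to $I_\lambda^r\,d\mu$. Given $Y=y$, the law of $X$ is $1_{y+B}\,e^{\lambda\psi}d\mu/I_\lambda(y)$. Set
\[
h=H(\nu|\mu),\qquad j=\E H\big(\mathcal L(X|Y)\,\big|\,\mu\big),\qquad \Lambda=\log\|I_\lambda\|_r .
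\]
We have $j=\lambda\E\psi(X)-\E\log I_\lambda(Y)$ and $h=r\E\log I_\lambda(Y)-r\Lambda$. It follows that
\begin{equation}\label{eq:Lam}
\Lambda=\lambda\E\psi(X)-j-\frac hr,\qquad \partial_\lambda\Lambda=\E\psi(X),\qquad \partial_r\Lambda=\frac h{r^2}.
\end{equation}

Let $T=\nabla V-\lambda\nabla\psi$. From $I_\lambda(y)=\int_Be^{-(V-\lambda\psi)(y+w)}dw$ we obtain
\[
\nabla\log I_\lambda(y)=-\E[T(X)\mid Y=y].
\]
By \eqref{eq:hess}, $T$ is $L$-Lipschitz. So F.1 gives $|\int T\,d\sigma-\int T\,d\mu|^2\le2L^2H(\sigma|\mu)$ for every $\sigma$. Apply this to the conditional laws of $X$. With $\theta=-r\int T\,d\mu$, the result is
\begin{equation}\label{eq:fisher}
\int\Big|\nabla\log\frac{d\nu}{d\mu}-\theta\Big|^2d\nu\le2r^2L^2j .
\end{equation}

\paragraph{Part (a).}
Here $L=1$. The function $\psi$ is even, so $T$ is odd and $\theta=0$. By \eqref{eq:hess}, $|x|^2/2-\lambda\psi(x)$ is convex. Hence $I_\lambda$ is even and, by Pr\'ekopa's theorem, log-concave. So $\nu$ has mean zero and is strongly log-concave. Now F.2, F.4 and \eqref{eq:fisher} give $4h\le2r^2j$.

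Take $\lambda=3/(r+2)$, so that $d\lambda/dr=-\lambda/(r+2)$. By \eqref{eq:Lam},
\[
\frac d{dr}\big\{(r+2)\Lambda\big\}=\Lambda-\lambda\E\psi(X)+\frac{(r+2)h}{r^2}=\frac{2h}{r^2}-j\le0 .
\]
Since $\Lambda=0$ at $r=1$, we have $\Lambda\le0$ for all $r\ge1$.

\paragraph{Part (b).}
Take $r=2$ and $\lambda\in[1/2,3/4]$. Without symmetry of $\mu$, the vector $\theta$ need not vanish. We bound it by exchanging the roles of $X$ and $Y$.

Let $\pi_x=\mathcal L(Y|X=x)$, $\delta=\E H(\pi_X|\mu_X)$ and $h_X=H(\mathcal L(X)|\mu)$. The mutual information of $X$ and $Y$ is $j-h_X\ge0$. The chain rule, applied in both orders, gives
\begin{equation}\label{eq:chain}
H\big(\mathcal L(X,Y)\,\big|\,\mu\otimes\mu\big)=j+h=h_X+\delta+\E\psi(X).
\end{equation}
Let $\mu^\theta$ be the probability measure proportional to $e^{\langle\theta,y\rangle}d\mu(y)$. It is strongly log-concave, and $\int\nabla V\,d\mu^\theta=\theta$. From \eqref{eq:fisher} and F.1,
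\begin{equation}\label{eq:tilt}
H(\nu|\mu^\theta)\le Cj,\qquad h\le|\theta|^2+Cj .
\end{equation}
Hence $\E H(\pi_X|\mu^\theta)=j-h_X+H(\nu|\mu^\theta)\le Cj$. Since $\nabla V$ is $L$-Lipschitz,
\[
|\nabla\psi(x)-\theta|\le L\,W_2(\mu_x,\pi_x)+L\,W_2(\pi_x,\mu^\theta).
\]
Applying F.1 to $\mu_x$ and to $\mu^\theta$ yields
\begin{equation}\label{eq:grad}
\E|\nabla\psi(X)-\theta|^2\le C(j+\delta).
\end{equation}

The means of $\mu^\theta$ and $\mu$ differ by $\int_0^1\operatorname{Cov}(\mu^{s\theta})\,\theta\,ds$, and each covariance is at least $I_d/L$ by the Cram\'er--Rao inequality. By F.1, $\E Y$ and $\E X$ are within $C\sqrt j$ of these two means, respectively. Therefore
\begin{equation}\label{eq:mean}
\langle\theta,\E Y-\E X\rangle\ge|\theta|^2/L-C|\theta|\sqrt j .
\end{equation}

Let $(X',Y')$ have the law of $(Y,X)$ and be optimally coupled with $(X,Y)$. Let $w$ be the $W_2$ distance between the two laws, and let $(\bar X,\bar Y)$ be the midpoint. Because $B$ is symmetric and convex, $\bar Y\in\bar X+B$. A law supported on $x+B$ has entropy at least $\psi(x)$ relative to $\mu$. Thus F.3, the chain rule and convexity of $\psi$ give
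\[
j+h-\frac{w^2}8\ \ge\ H\big(\mathcal L(\bar X,\bar Y)\,\big|\,\mu\otimes\mu\big)\ \ge\ \E\psi(\bar X)\ \ge\ \E\psi(X)+\frac12\E\langle\nabla\psi(X),X'-X\rangle .
\]
Substituting \eqref{eq:chain}, \eqref{eq:grad} and \eqref{eq:mean}, we find
\[
\frac{w^2}8+\frac{|\theta|^2}{2L}\le j+\delta+C\sqrt{j+\delta}\,(w+|\theta|).
\]
Hence $|\theta|^2\le C(j+\delta)$. By \eqref{eq:tilt}, $h\le C_0(j+\delta)$, where $C_0\ge1$ depends only on $L$. Finally, \eqref{eq:Lam} and \eqref{eq:chain} give
\[
\Lambda=(\lambda-\tfrac12)h-(1-\lambda)j-\lambda(\delta+h_X)\le(\lambda-\tfrac12)h-\tfrac14(j+\delta).
\]
The right side is nonpositive for $\lambda=1/2+1/(4C_0)$. \qed

\subsection{From balls of fixed radius to balls of fixed probability}

Let $\psi_\rho(x)=-\log\mu\{y:\|x-y\|\le\rho\}$. For $p=e^{-q}$ with $q\ge1$, define $\rho_p(x)$ by $\psi_{\rho_p(x)}(x)=q$. The population version of the in-degree is
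\[
D_p(y)=\mu\{x:\|x-y\|\le\rho_p(x)\}.
\]

\begin{lemma}\label{lem:D}
We have $\|D_p\|_2\le3p^{1/2+c}$. If $\mu=\gamma$, then also $\|D_p\|_r\le Cp^{3/(r+2)}\log^2(d/p)$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Let $D_U$ be defined as $D_p$, with $x$ restricted to a set $U$. Then $D_U\le\mu(U)$ and $\int D_U\,d\mu=p\mu(U)$, so $\|D_U\|_2\le\sqrt p\,\mu(U)$. For any pair $(\lambda,r)$ covered by Theorem \ref{thm:hyp},
\begin{equation}\label{eq:bin}
\rho_p\le\rho\ \text{ and }\ \psi_\rho\ge q'\ \text{ on }U\qquad\Longrightarrow\qquad\|D_U\|_r\le e^{-\lambda q'} .
\end{equation}
Indeed, $D_U\le e^{-\lambda q'}I_\lambda$ when $B$ is the ball of radius $\rho$.

Since $\psi_\rho\ge0$, \eqref{eq:hess} implies $|\nabla\psi_\rho|^2\le2L\psi_\rho$. So $\sqrt{\psi_\rho}$ is $\sqrt{L/2}$-Lipschitz, and F.2 gives
\begin{equation}\label{eq:conc}
\mu\{\sqrt{\psi_\rho}\ge t_1\}\ge e^{-s}\ \text{ and }\ \mu\{\sqrt{\psi_\rho}\le t_2\}\ge e^{-s}\qquad\Longrightarrow\qquad t_1-t_2\le2\sqrt{Ls}.
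\end{equation}

\emph{First bound.} Fix a small $\eta>0$ and choose $\rho$ with $\mu\{\rho_p>\rho\}\le p^\eta\le\mu\{\rho_p\ge\rho\}$. Then $\mu\{\psi_\rho\ge q\}\ge p^\eta$. By \eqref{eq:conc}, $\psi_\rho\ge(1-3\sqrt{L\eta})^2q$ outside a set of measure $p^\eta$. With $\lambda$ from Theorem \ref{thm:hyp}(b), we get
\[
\|D_p\|_2\le p^{\lambda(1-3\sqrt{L\eta})^2}+2p^{1/2+\eta}.
\]
For $\eta$ small enough, both exponents exceed $1/2$.

\emph{Second bound.} Scale the norm so that $\max_{|w|=1}\|w\|=1$. Then $|\langle v,w\rangle|\le\|w\|\le|w|$ for some Euclidean unit vector $v$ and all $w$. Put
\[
F(\rho)=\int e^{-\psi_\rho}d\gamma=\PP(\|W\|\le\rho),\qquad W\sim N(0,2I_d).
\]
We have $F(\rho)\le\PP(|\langle v,W\rangle|\le\rho)\le\rho$. Also $F(s\rho)\le s^dF(\rho)$ for $s\ge1$, because the density of $W$ decreases along rays. Define $a<b$ by $F(a)=p^3$ and $F(b)=p^2$. Then $a\ge p^3$ and $b-a\ge aq/d\ge p^3/d$.

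Each of the following statements holds outside a set of measure at most $p$.
\begin{itemize}
\item[(i)] $\rho_p(x)>b$. This is Markov's inequality for $e^{-\psi_b}$.
\item[(ii)] $\rho_p(x)\le2\sqrt{d/p}$. Use $\rho_p(x)\le|x|+\sqrt{2d}$ and Markov's inequality for $|x|^2$.
\item[(iii)] $\psi_a(x)\le Cq$. Use $\gamma\{e^{-\psi_a}\ge p^3/2\}\ge p^3/2$ and \eqref{eq:conc}.
\end{itemize}
Consider the radii $a+(p^3/d)(1+1/q)^k$, $k\ge0$. Assign to each $x$ satisfying (i)--(iii) the smallest such radius $\rho\ge\rho_p(x)$. At most $Cq\log(d/p)$ radii are used, and $\rho-\rho_p(x)\le(\rho_p(x)-a)/q$. By Pr\'ekopa's theorem, $\psi_\rho(x)$ is convex in $\rho$. Hence
\[
q-\psi_\rho(x)\le\frac{\psi_a(x)-q}{q}\le C .
\]
Apply \eqref{eq:bin} to each radius with $\lambda=3/(r+2)$ and $q'=q-C$, and sum the norms. The remaining $x$ contribute at most $3p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:deg}}

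\paragraph{The $K$-NNG.}
Denote the pooled observations by $X_1,\dots,X_N$, and put
\[
p=\frac{2K+8(r+1)\log N}{N-1}\le C_r\frac KN\log\frac{eN}K .
\]
If $p>1/e$, then $K/N$ is bounded below and both claims are trivial. Otherwise, by Chernoff's bound, with probability at least $1-N^{-r}$ the ball of radius $\rho_p(X_j)$ around each $X_j$ contains at least $K$ other observations. On that event,
\[
|G_i|\le K+\#\{j\ne i:\|X_j-X_i\|\le\rho_p(X_j)\}.
\]
Given $X_i$, the last count is Binomial$(N-1,D_p(X_i))$. Therefore
\[
(\E|G_i|^r)^{1/r}\le C_r\big(K+N\|D_p\|_r\big).
\]
Lemma \ref{lem:D} gives (a). With $r=2$ it gives (b), after decreasing $c$ to absorb $\log(eN/K)$.

\paragraph{The $K$-MST.}
Let $K\le M\le N-1$, and let $G'$ be the $M$-NNG. Call an edge \emph{long} if it is not in $G'$. Call a node \emph{heavy} if its degree in the $K$-MST $G$ exceeds $M/2$. There are at most $4KN/M$ heavy nodes.

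Run Kruskal's algorithm for any one of the $K$ forests. Give a component $A$ the weight
\[
\omega(A)=2|A|/M+\#\{\text{heavy nodes in }A\}.
\]
Suppose that a long edge is added, and let $u$ be an endpoint that is not heavy. There are at least $M$ shorter edges at $u$. At least $M/2$ of them lie outside $G$, so they were available in this round and have already been examined. The component of $u$ therefore has more than $M/2$ nodes.

Thus every long edge merges two components of weight at least $1$. By induction on the merges, a component $A$ contains at most $(\omega(A)-1)_+$ long edges. Each forest consequently has at most $6KN/M$ long edges. Splitting each degree into its short and long parts gives
\[
\sum_i|G_i|^2\le2\sum_i|G_i'|^2+24K^2N^2/M .
\]
We may assume that $K/N$ is small. Apply (b) to $G'$ with $M=\lceil K(N/K)^{c/(2+c)}\rceil$. Both terms then have expectation at most $CN^2K(K/N)^{c/(2+c)}$. \qed

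\section{Proofs of the limit theorems}\label{sec:lim}

\subsection{Proofs of Theorem \ref{thm:w} and Corollary \ref{cor}}

Constants may now also depend on $\tau$. Let $A$ be the adjacency matrix of $G$. Define $\hat A_{ii}=0$ and
\[
\hat A_{ij}=A_{ij}-\frac{|G_i|+|G_j|}{N-2}+\frac{2|G|}{(N-1)(N-2)},\qquad i\ne j .
\]
The rows of $\hat A$ sum to zero. Hence
\begin{equation}\label{eq:frob}
s_G^2:=\sum_{i<j}\hat A_{ij}^2=\sum_{i<j}\hat A_{ij}A_{ij}\ge|G|-\frac1{N-2}\sum_i|G_i|^2 .
\end{equation}
The next lemma uses classical methods: the coupling of H\'ajek (1960), Lindeberg replacement as in Mossel, O'Donnell and Oleszkiewicz (2010), and the spectral criterion for quadratic forms (de Jong, 1987). We give a proof because we need a joint statement that assumes nothing about $Z_\df$.

\begin{lemma}\label{lem:clt}
For any graph with $s_G>0$, put $\varepsilon=\|\hat A\|_\op/s_G$. Then
\[
W_1\big(\mathcal L_\PP(Z_w,Z_\df),\mathcal L_\PP(Z,Z_\df)\big)\le C(\varepsilon^{1/6}+N^{-1/4}).
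\]
For any graph, the laws of $Z_\df$ and $\sum_ic_i\xi_i'$ are within $CN^{-1/4}$ in $W_1$.
\end{lemma}

\begin{proof}
Let $a=\hat A/s_G$, $Q(x)=\sum_{i<j}a_{ij}x_ix_j$ and $\ell(x)=\sum_ic_ix_i$. Let $\xi_i$ be the standardized indicator that node $i$ is assigned to the first sample. We have $\sum_i\xi_i=0$, and $\xi_i^2$ is an affine function of $\xi_i$. Expanding $R_w$ and $R_\df$ with these two facts shows that $Z_w$ and $Z_\df$ are $Q(\xi)$ and $\ell(\xi)$ divided by their $L^2$ norms.

\emph{Independent labels.} Attach independent uniform variables to the nodes. Let $\xi$ select the $m$ smallest, and let $\xi'$ select those below $m/N$. The pairs $(\xi_i,\xi_i')$ are exchangeable, and $\PP(\xi_1\ne\xi_1')\le N^{-1/2}$. Put $\Delta_{ij}=\xi_i\xi_j-\xi_i'\xi_j'$. Because $a$ has zero row sums,
\[
\E\{Q(\xi)-Q(\xi')\}^2=\E\Delta_{12}^2-2\E\Delta_{12}\Delta_{13}+\E\Delta_{12}\Delta_{34}\le CN^{-1/2}.
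\]
Likewise, $\sum_ic_i=0$ gives $\E\{\ell(\xi)-\ell(\xi')\}^2\le CN^{-1/2}$. Both $Q(\xi')$ and $\ell(\xi')$ have unit variance, unless $\ell=0$. So $(Z_w,Z_\df)$ is within $CN^{-1/4}$ of $(Q(\xi'),\ell(\xi'))$ in $L^2$. The argument for $\ell$ proves the second claim.

\emph{Gaussian labels.} We may assume $\varepsilon\le1/2$. Let $\mathcal H=\{i:c_i^2>\varepsilon\}$, so that $|\mathcal H|\le1/\varepsilon$. Every row of $a$ has Euclidean norm at most $\varepsilon$. Deleting from $Q$ all terms that touch $\mathcal H$ therefore changes $Q(\xi')$ by at most $\sqrt\varepsilon$ in $L^2$. Call the resulting form $Q_0$.

Replace the $\xi_i'$ with $i\notin\mathcal H$, one at a time, by independent standard normals $\zeta_i$. Let $f$ be a function on $\R^2$ with third derivatives bounded by $M$. By Taylor's formula, $\E f(Q_0,\ell)$ changes by at most
\begin{equation}\label{eq:lind}
CM\sum_{i\notin\mathcal H}\Big\{\Big(\sum_ja_{ij}^2\Big)^{3/2}+|c_i|^3\Big\}\le CM\sqrt\varepsilon .
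\end{equation}
Smoothing a $1$-Lipschitz function at scale $\varepsilon^{1/6}$ gives $M\le C\varepsilon^{-1/3}$. The replacement thus costs at most $C\varepsilon^{1/6}$ in $W_1$.

\emph{Independence.} Resample the component of $\zeta$ in the direction $(c_i)_{i\notin\mathcal H}$, if this vector is nonzero. This changes $Q_0$ by at most $C\varepsilon$ in $L^2$ and makes it independent of $\ell$. After diagonalization, $Q_0$ has the law of $\frac12\sum_k\alpha_k(\zeta_k^2-1)$, where $|\alpha_k|\le\varepsilon$ and $\frac12\sum_k\alpha_k^2\in[1-\varepsilon,1]$. By the Lyapunov bound in $W_1$, this law is within $C\varepsilon$ of $N(0,1)$. The earlier steps also bound the distance between the laws of the new $\ell$ and $Z_\df$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:w}]
Let $\eta=\sum_i|G_i|^2/(N^2K)$. Both graphs can be oriented with all out-degrees at most $K$. For the $K$-MST, orient each tree towards a root. Write $A=O+O^\top$ accordingly. The entries of $OO^\top$ are at most $K$, and their sum is the sum of the squared in-degrees. Hence
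\[
\|O\|_\op^4\le\sum_{i,j}(OO^\top)_{ij}^2\le K\sum_i|G_i|^2=\eta N^2K^2 .
\]
Each correction term in $\hat A$ has operator norm at most $C\|A\|_\op$, since the degree vector is $A\mathbf 1$. If $\eta\le1/8$, then \eqref{eq:frob} gives $s_G^2\ge NK/4$, and so $\varepsilon^4\le C\eta$.

The distance in the theorem is always at most $2$. By Lemma \ref{lem:clt}, it is therefore always at most $C(\eta^{1/24}+N^{-1/4})$. Take expectations and apply Jensen's inequality and Theorem \ref{thm:deg}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thm:w} and Lemma \ref{lem:clt} give a coupling in which $S-Z^2-\ell(\xi')^2\to0$ in probability. The distribution function of $Z^2+\ell(\xi')^2$ has a modulus of continuity no larger than that of $Z^2$. This proves the first claim.

Part (a) follows from Lindeberg's theorem for $\ell(\xi')$. In (b), the $\xi_i'$ are symmetric signs and $\sum_ic_i^2\le1$. Bentkus and Dzindzalieva (2015) proved that then $\PP(|\ell(\xi')|\ge t)\le3.18\,\PP(|Z|\ge t)$ for all $t$. Apply this conditionally on the first summand $Z^2$.
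\end{proof}

\begin{remark}\label{rem:dense}
Let $d=1$ and $K/N\to\kappa\in(0,1)$. Fix $0<\delta<\min\{\kappa,(1-\kappa)/2\}$. In the $K$-NNG, the lowest and the highest $\lfloor\delta N\rfloor$ observations form two cliques with no edge between them. Testing $\hat A$ on the difference of their indicators gives $\|\hat A\|_\op\ge\delta N-O(1)$. The entries of $\hat A$ are bounded, so $s_G\asymp N$ and the rows of $a$ have norm $O(N^{-1/2})$.

The left side of \eqref{eq:lind}, applied to $Q$ alone with $\mathcal H$ empty, then tends to zero. So $Z_w$ has the same limit points as Gaussian quadratic forms with bounded moments and fourth cumulant $3\sum_k\alpha_k^4$ bounded away from zero. None of these limits is normal.
\end{remark}

\subsection{Proofs of Theorem \ref{thm:get} and Proposition \ref{prop:sharp}}\label{sec:hd}

Take $\mu=N(0,\Sigma)$ with the Euclidean norm. Put
\[
u=K/N,\qquad \delta=1/\log(1/u),\qquad p=\delta u=u^{1+o(1)},\qquad t=\sqrt{2\log(1/p)},\qquad \sigma^2=\tr(\Sigma^2).
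\]
By \eqref{eq:hd}, $t\to\infty$ and $t\|\Sigma\|_\op/\sigma\to0$. Let $X,Y$ be independent with law $\mu$.

\paragraph{Locating the hubs.}
For $s\ge0$, diagonalizing $\Sigma$ gives
\[
\E\exp\big\{-s(|Y|^2-\tr\Sigma-2\langle x,Y\rangle)\big\}\le\exp\big\{s^2(\sigma^2+2\langle\Sigma x,x\rangle)\big\}.
\]
By Chernoff's bound, the set of $y$ satisfying
\begin{equation}\label{eq:ball}
|y|^2-\tr\Sigma-2\langle x,y\rangle\le-t\sqrt{2\sigma^2+4\langle\Sigma x,x\rangle}
\end{equation}
has probability at most $p$. This set is a ball centered at $x$, so \eqref{eq:ball} implies $|x-y|\le\rho_p(x)$.

Bernstein's inequality shows that $\langle\Sigma X,X\rangle=(1+o(1))\sigma^2$ outside an event of probability $O(p^4)$. For each fixed real $s$,
\[
t^{-2}\log\E\exp\Big\{st\,\frac{\tr\Sigma-|Y|^2}{\sqrt2\,\sigma}\Big\}\to\frac{s^2}2 .
\]
Fix $z\in(0,\sqrt3)$. By the G\"artner--Ellis theorem, there is a set $A_z$ with $\mu(A_z)=u^{z^2+o(1)}$ on which
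\[
\tr\Sigma-|y|^2\ge\sqrt2\,zt\sigma\qquad\text{and}\qquad\langle\Sigma y,y\rangle=(1+o(1))\sigma^2 .
\]
Let $y\in A_z$. Apart from the exceptional event above, \eqref{eq:ball} holds at $x=X$ as soon as $2\langle X,y\rangle\ge(\sqrt6-\sqrt2z+o(1))t\sigma$. The variable $\langle X,y\rangle$ is normal with variance $\langle\Sigma y,y\rangle$. Therefore, uniformly on $A_z$,
\[
n_y:=(N-1)D_p(y)\ge Nu^{(\sqrt3-z)^2/2+o(1)} .
\]

Condition on $X_i=y$. The number of $j\ne i$ with $|X_j-y|\le\rho_p(X_j)$ is binomial with mean $n_y$. Such a node $j$ is adjacent to $i$ unless its ball contains at least $K$ of the other $N-2$ observations. By Markov's inequality, this has conditional probability at most $\delta$. Hence
\begin{equation}\label{eq:hub}
\E(|G_i|\mid X_i=y)\ge(1-\delta)n_y,\qquad \PP(|G_i|<n_y/2\mid X_i=y)\le4\delta+16/n_y .
\end{equation}

If $1/2\le z<1$, then both $N\mu(A_z)$ and $n_y$ tend to infinity. The number of observations in $A_z$ is concentrated around $N\mu(A_z)$. By \eqref{eq:hub}, the expected number of them with $|G_i|<n_{X_i}/2$ is $o(N\mu(A_z))$. So, with probability tending to one,
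\begin{equation}\label{eq:many}
\text{at least }Nu^{z^2+o(1)}\text{ nodes have degree at least }Nu^{(\sqrt3-z)^2/2+o(1)} .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By \eqref{eq:hub} and Jensen's inequality,
\[
(\E|G_i|^r)^{1/r}\ge Nu^{z^2/r+(\sqrt3-z)^2/2+o(1)} .
\]
At $z=\sqrt3\,r/(r+2)$, the exponent equals $3/(r+2)+o(1)$. For the largest degree, let $z\uparrow1$ in \eqref{eq:many} and compare with \eqref{eq:max}, noting that $1-(\sqrt3-1)^2/2=\sqrt3-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:get}]
Take $z=\sqrt3/2$ in \eqref{eq:many}. At least $Nu^{3/4+o(1)}$ nodes have degree at least $Nu^{3/8+o(1)}$, while the average degree is at most $2Nu$. Thus, with probability tending to one,
\[
V_G\ge N^3u^{3/2+o(1)} .
\]
This also holds for the $K$-MST, which contains the $K$-NNG.

For the $K$-NNG, Theorem \ref{thm:deg}(a) with $r=3$ gives $\max_i|G_i|^2\le N^{8/3+o(1)}u^{6/5}$ with probability tending to one. Since $u\ge1/N$,
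\[
\frac{\max_i\tilde d_i^{\,2}}{V_G}\le N^{-1/3+o(1)}u^{-3/10}\le N^{-1/30+o(1)} .
\]
For the $K$-MST with $K\ge N^{1/3+\epsilon}$, we have $V_G\ge N^{2+3\epsilon/2-o(1)}$ and $\max_i\tilde d_i^{\,2}\le N^2$. In both cases C.3 holds in probability, and Corollary \ref{cor}(a) applies.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Angiulli, F. (2018). On the behavior of intrinsically high-dimensional spaces: distances, direct and reverse nearest neighbors, and hubness. \emph{J. Mach. Learn. Res.} 18(170), 1--60.

Athreya, S., Bhattacharya, B. B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S. and Roy, E. S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

Bentkus, V. and Dzindzalieva, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} 21, 1231--1237.

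Chen, H. (2026). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 113, 1146--1155.

Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 112, 397--409.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Ann. Statist.} 47, 382--414.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

Fathi, M., Indrei, E. and Ledoux, M. (2016). Quantitative logarithmic Sobolev inequalities and stability estimates. \emph{Discrete Contin. Dyn. Syst.} 36, 6835--6853.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.} 7, 697--717.

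Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.} 16, 772--783.

H\"ormann, S. and Strenger, D. (2024). Azadkia--Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.

Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.

Newman, C. M., Rinott, Y. and Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes. \emph{Adv. in Appl. Probab.} 15, 726--751.

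Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11, 2487--2531.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. \emph{Bernoulli} 30. arXiv:2108.07446.

\endgroup
\end{document}
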